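# Exact Trade-offs between Statistical and Adversarial Learning with Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Soma and Yoshida showed that online gradient descent attains the optimal conditional value-at-risk (CVaR) at level $\alpha$ on i.i.d. samples. We determine how robust to arbitrary data such a learner can be. Suppose that a learner is within a factor $c$ of the optimal CVaR on i.i.d. data, and within a factor $C$ of the best fixed decision on every sequence. We show that $c=1$ forces $C\ge1/\alpha$, which is the factor their algorithm attains. For learners that do not know the number of rounds, we find all attainable pairs $(c,C)$ for every $\alpha$. The main boundary is $\sqrt{cC}+\sqrt{(c-1)(C-1)}=1/\sqrt\alpha$, and the smallest attainable $C$ is asymptotic to $1/(2\sqrt\alpha)$. For learners that know the number of rounds, we find the optimal $c$ for every $\alpha$ and every $C\ge2$. It never exceeds $1+1/C$. The lower bounds use affine losses in one dimension, and the matching algorithms extend to nonconvex losses.

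## 1 Introduction

A learner repeatedly chooses $w_t\in K\subseteq\mathbb R^d$, observes an example $z_t$, and pays $\ell(w_t;z_t)\in[0,1]$. A risk-averse learner cares about its largest losses. These are commonly measured by the *conditional value-at-risk* (CVaR), the mean of the largest $\alpha$-fraction of the losses.

Soma and Yoshida [16] analyzed online gradient descent for CVaR when the losses are convex and the examples are i.i.d. from a distribution $\mathcal D$. The proofs of their Theorems 3.1 and 3.2 give
$$\mathbf E\Big[\frac1n\sum_{t=1}^n \mathrm{CVaR}_{\mathcal D}(w_t)\Big]\le c\,\min_{w\in K}\mathrm{CVaR}_{\mathcal D}(w)+o(1)\tag{S}$$
with $c=1$ and error $O(1/\sqrt n)$. Their bound for the averaged iterate follows by convexity. The dependence on $n$ is optimal [11].

For the expected loss, online gradient descent has a second property: it matches the best fixed decision even if the examples are not i.i.d. The corresponding property for CVaR is that, for every sequence $z_1,\dots,z_n$,
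$$\mathbf E\,\mathrm{CVaR}\big((\ell(w_t;z_t))_{t\le n}\big)\le C\,\min_{w\in K}\mathrm{CVaR}\big((\ell(w;z_t))_{t\le n}\big)+o(1).\tag{A}$$
A change of environment is among the events that a risk-averse learner most wants protection from. However, the regret bound of [16] yields (A) only with $C=1/\alpha$. This is 20 at the level $\alpha=0.05$ used in their experiments, and a learner that ignores risk achieves the same factor. We ask *whether this factor can be improved, and at what cost in (S)*.

### 1.1 Our Contribution

We call $n$ the *horizon* and fix $\alpha\in(0,1)$.

- Every learner that satisfies (S) with $c=1$ has $C\ge1/\alpha$, even if it knows the horizon. Hence the algorithm of [16] cannot be made more robust without losing its statistical guarantee (Corollary 3.8).

- For an unknown horizon, we determine all attainable pairs $(c,C)$ (Theorem 3.3). For $\alpha\le1/5$, they are exactly the pairs with
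$$\sqrt{cC}+\sqrt{(c-1)(C-1)}\ge\frac1{\sqrt\alpha}\quad\text{and}\quad C\ge1+\frac{1-\alpha}{\alpha+2\sqrt{\alpha(1-\alpha)}}.$$
Larger $\alpha$ involves one more explicit inequality. A deterministic algorithm attains every such pair with the dimension-free error $O(\sqrt{\log n/n})$.

- For a known horizon and every $C\ge2$, we determine the optimal $c$ (Theorem 3.6). It is at most $1+1/C$. Thus a loss of $1+\varepsilon$ on i.i.d. data buys a worst-case factor $O(1/\varepsilon)$ that is independent of $\alpha$. With an unknown horizon, every bounded $c$ forces $C=\Omega(1/\alpha)$.

- The first inequality above is also the exact trade-off between CVaR and expected loss in ordinary statistical learning (Corollary 3.5).

The table gives the optimal $c$ at $\alpha=0.05$, rounded to two decimals.

| $C$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| unknown horizon | unattainable | 2.50 | 1.64 | 1.14 | 1 |
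| known horizon | 1.19 | 1.09 | 1.03 | 1.01 | 1 |

### 1.2 Related Work

With $c=C=1$, conditions (S) and (A) concern the pseudo-CVaR regret and the CVaR regret of Cardoso and Xu [3], who studied both for i.i.d. data. The closest adversarial result is due to Even-Dar, Kearns, and Wortman [7]. They ruled out vanishing regret for the Sharpe ratio and the mean-variance criterion. Like them, we obtain lower bounds by continuing one prefix in several ways. Chen et al. [5] keep the CVaR of an adversarial sequence below a prescribed target, which is a different goal from (A). Christianson et al. [6] take CVaR over the internal randomness of an online algorithm, whereas we take it over rounds. We know of no published result on the trade-off between (S) and (A).

Our analysis splits CVaR into a family of rent-or-buy problems, much as Lotker, Patt-Shamir, and Rawitz [12] split multislope ski rental. As $\alpha\to0$, our known-horizon curve tends to $c=C\ln\frac C{C-1}$. This is the optimal consistency–robustness curve of ski rental with predictions [14, 17]. Our curves for fixed $\alpha$ are different from it.

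The algorithms use two known devices. The first is approachability [1], in the exponential-weights form of Lee et al. [10]. The second is to test the stochastic assumption and switch when the test fails, as in Bubeck and Slivkins [2]. Simultaneous stochastic and adversarial ratios were studied for budgeted allocation in [13]. Simultaneous approximation of sums of largest entries, the subject of Corollary 3.5, was studied in resource allocation by Goel and Meyerson [8].

### 1.3 Organization

Section 2 fixes notation. Section 3 proves the lower and upper bounds for convex losses, and Section 4 removes convexity. Section 5 concludes. Three elementary lemmas are proved in the appendix.

## 2 Preliminaries

Let $K$ be compact and convex with diameter $D$. Let $\ell(\cdot\,;z)\colon K\to[0,1]$ be $G$-Lipschitz for all $z$. Write $\ell_t=\ell(\cdot\,;z_t)$ and $[a]_+=\max\{a,0\}$. We use the formula of Rockafellar and Uryasev [15] as the definition of CVaR:
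$$\mathrm{CVaR}_{\mathcal D}(w)=\min_{y\in[0,1]}\Big\{y+\frac1\alpha\mathbf E_{z\sim\mathcal D}[\ell(w;z)-y]_+\Big\}.$$
For $a\in[0,1]^n$ and real $k>0$, the sum of the $k$ largest entries has the standard descriptions
$$\mathrm{top}_k(a)=\max_{q\in[0,1]^n,\ \sum_t q_t\le k}\sum_tq_ta_t=\min_{y\in[0,1]}\Big\{ky+\sum_t[a_t-y]_+\Big\}=\int_0^1\min\big\{k,\#\{t:a_t>u\}\big\}\,du.\tag{1}$$
The first expression defines a monotone sublinear function on all nonnegative vectors. From now on $k=\alpha n$, and $\mathrm{CVaR}(a)=\mathrm{top}_k(a)/k$.

A learner sees the function $\ell_t$ after playing $w_t$ and may be randomized. If the horizon is *unknown*, one strategy must serve for all $n$. If it is *known*, the strategy may depend on $n$. A pair $c,C\ge1$ is *attainable* if, for every $K$ and $\ell$, some learner satisfies (S) and (A) with errors that vanish uniformly over distributions and sequences.

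### 2.1 Online Convex Optimization

**Lemma 2.1** ([9, Theorem 3.1]). *For convex $G$-Lipschitz functions on $K$, online gradient descent with step sizes $D/(G\sqrt t)$ has regret at most $\frac32GD\sqrt s$ after $s$ rounds, for every $s$.*

**Lemma 2.2** (Hoeffding's lemma; see [4]). *If $X$ takes values in an interval of length $L$, then $\ln\mathbf E e^{\nu X}\le\nu\mathbf EX+\nu^2L^2/8$ for every real $\nu$.*

## 3 Convex Loss

In this section, every $\ell(\cdot\,;z)$ is convex.

### 3.1 General Framework

Fix an integer $N\ge1$ and thresholds $y_i=i/N$ for $i=0,\dots,N$. For each $i$, run online gradient descent on the functions $[\ell_t(\cdot)-y_i]_+$. Let $u_{t,i}$ be its iterate, and put
$$h_{t,i}=[\ell_t(u_{t,i})-y_i]_+,\qquad H_{s,i}=\sum_{t\le s}h_{t,i}.$$
Then $h_t\in\mathcal H:=[0,1]^N\times\{0\}$. By Lemma 2.1,
$$H_{s,i}\le\sum_{t\le s}[\ell_t(w)-y_i]_++2GD\sqrt s\qquad\text{for all }w\in K.\tag{2}$$

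Let $\mathcal X$ be the set of nonincreasing functions $x\colon(0,1]\to[0,1]$ that are constant on each interval $(y_{i-1},y_i]$. We identify $x$ with the distribution $\mu(x)$ on $\{0,\dots,N\}$ that gives mass $x(y_i)$ to $\{i,\dots,N\}$ for each $i\ge1$. Then $\sum_i\mu_i(x)y_i=\int x$, where integrals without limits are over $(0,1]$. Define $e(x,h)=\sum_i\mu_i(x)h_i$.

Our algorithms choose $x_t\in\mathcal X$ from past data and play
$$w_t=\sum_i\mu_i(x_t)\,u_{t,i}.$$
We analyze them through
$$A_n=\sum_{t\le n}e(x_t,h_t)+\int\mathrm{top}_k\big((x_t(v))_{t\le n}\big)\,dv,\qquad B_n=\sum_{t\le n}\Big(e(x_t,h_t)+\alpha\int x_t\Big).$$

**Lemma 3.1.** *On every sequence, $\mathrm{top}_k((\ell_t(w_t))_{t\le n})\le A_n$. On i.i.d. data, $\alpha\,\mathbf E\sum_{t\le n}\mathrm{CVaR}_{\mathcal D}(w_t)\le\mathbf EB_n$. Both statements remain true if the framework is restarted with other values of $N$.*

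*Proof.* By convexity,
$$\ell_t(w_t)\le\sum_i\mu_i(x_t)(y_i+h_{t,i})=\int x_t+e(x_t,h_t).\tag{3}$$
The first claim follows because $\mathrm{top}_k$ is monotone, sublinear, and at most the sum of the entries. For the second, $(w_t,x_t)$ is independent of $z_t$. Take $y=\int x_t$ in the definition of $\mathrm{CVaR}_{\mathcal D}(w_t)$ and apply (3). ∎

The next lemma, proved in the appendix, lets us treat each level $v\in(0,1]$ separately.

**Lemma 3.2.** *For every $h\in\mathcal H$ there is a function $r\in\mathcal X$, called its rate function, such that:*

1. *$h_i\ge\int_{y_i}^1r$ for all $i$;*
2. *$\min_i(\alpha y_i+h_i)=\int\min\{\alpha,r\}$;*
3. *$e(\varphi\circ r,h)=\int r\,(1-\varphi\circ r)$ for every nondecreasing $\varphi\colon[0,1]\to[0,1]$ with $\varphi(1)=1$.*

Thus, at a level with rate $r$, the learner buys a fraction $\xi=\varphi(r)$ of protection and pays the rent $r(1-\xi)$.

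### 3.2 The Hard Instance

All lower bounds use $K=[0,1]$, a rate $r\in(0,1)$, and a scale $\varepsilon\in(0,\alpha/2]$. Under the distribution $\mathcal D_{r,\varepsilon}$,
$$\ell(w;z)=\varepsilon w+z(1-w),\qquad z\sim\mathrm{Bernoulli}(\varepsilon r).$$
We call a round with $z=1$ a *spike*. The decision $w=1$ always pays $\varepsilon$, while $w=0$ pays only for spikes. Since $\varepsilon r\le\alpha$,
$$\mathbf E\,\ell(w;z)=\varepsilon\big(r(1-w)+w\big),\qquad \alpha\,\mathrm{CVaR}_{\mathcal D_{r,\varepsilon}}(w)=\varepsilon\big(r(1-w)+\alpha w\big).\tag{4}$$
The adversary may also use the two constant losses $0$ and $\varepsilon$.

Because (4) is affine in $w$, our lower bounds also hold if (S) is required only of the averaged iterate, as in the statement of [16, Theorem 3.2].

### 3.3 Unknown Horizon

**Theorem 3.3.** *Let $c\ge1$ and $1<C\le1/\alpha$. With an unknown horizon, $(c,C)$ is attainable if and only if*
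$$\sqrt{cC}+\sqrt{(c-1)(C-1)}\ge\frac1{\sqrt\alpha},\tag{5}$$
$$C\ge1+\frac{1-\alpha}{\alpha+2\sqrt{\alpha(1-\alpha)}},\tag{6}$$
$$C\ge2-\alpha\quad\text{or}\quad c\ge\frac{(C-\alpha)^2}{4(1-\alpha)(C-1)}.\tag{7}$$
*In that case, Algorithm 1 with $\kappa=\alpha(C-1)/(1-\alpha)$ satisfies (S) and (A) with error*
$$O\left(\frac{\max\{c,C\}\big(GD+\sqrt{\ln(n+1)}\big)}{\alpha\sqrt n}\right).$$

The pair $(1,1/\alpha)$ satisfies all three conditions, so nothing is lost by assuming $C\le1/\alpha$. For $\alpha\le1/5$, condition (6) implies $C\ge2-\alpha$, and hence (7).

Both directions of the proof go through the following system in one unknown $\xi\in[0,1]$:
$$r(1-\xi)+\xi\le Cr,\tag{8a}$$
$$r(1-\xi)\le\kappa,\tag{8b}$$
$$r(1-\xi)+\alpha\xi\le c\min\{r,\alpha\}.\tag{8c}$$
We solve it in the appendix.

**Lemma 3.4.** *Let $c\ge1$, $1<C\le1/\alpha$, and $\kappa\in(0,1]$. The following are equivalent.*

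1. *System (8) has a solution for every $r\in(0,1)$.*
2. *There is a nondecreasing $\varphi\colon[0,1]\to[0,1]$ with $\varphi(1)=1$ such that $\varphi(r)$ solves (8) for every $r\in[0,1]$.*
3. *Condition (5) holds, $\kappa\ge(\sqrt C-\sqrt{C-1})^2$, and either $\kappa\ge\alpha$ or $c\ge(\alpha+\kappa)^2/(4\alpha\kappa)$.*

*For $\kappa=\alpha(C-1)/(1-\alpha)$, item 3 is (5)–(7). For $\kappa=1$, it is (5).*

#### 3.3.1 Lower Bound

*Proof of Theorem 3.3, necessity.* Put $\kappa=\alpha(C-1)/(1-\alpha)$ and fix $r$ and $\varepsilon$. Give a learner that attains $(c,C)$ a sample of size $s$ from $\mathcal D_{r,\varepsilon}$, and let $\xi_s=\frac1s\sum_{t\le s}\mathbf Ew_t$. The learner does not know the horizon, so $\xi_s$ is the same in the following three scenarios. We apply (A) to random sequences by averaging. The $o(\cdot)$ terms refer to $s\to\infty$ with $r$ and $\varepsilon$ fixed.

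*The game ends at $n=s$.* By (S) and (4), $\xi_s$ satisfies (8c) up to $o(1)$.

*The loss $0$ follows until $n=\lceil s/\alpha\rceil$.* At most $s\le k$ losses are nonzero, so $\mathrm{top}_k$ is the total loss. Its expectation is $\varepsilon s(r(1-\xi_s)+\xi_s)$ for the learner and $\varepsilon sr$ for $w=0$. By (A), $\xi_s$ satisfies (8a) up to $o(1)$.

*The loss $\varepsilon$ follows until $n=\lceil s/(1-\alpha)\rceil$.* There are at least $k$ constant rounds, and the decision $w=1$ has $\mathrm{top}_k=\varepsilon k$. Let $Z=\sum_{t\le s}z_t$. A spike costs the learner $\varepsilon+(1-\varepsilon)(1-w_t)$, and therefore
$$\mathrm{top}_k\big((\ell_t(w_t))_t\big)\ge\varepsilon k+(1-\varepsilon)\sum_{t\le s}z_t(1-w_t)-[Z-k]_+.$$
Indeed, if $Z\le k$, put weight 1 in (1) on each spike and total weight $k-Z$ on constant rounds. Otherwise, put weight $k/Z$ on each spike. Since $\mathbf EZ\le k$, we have $\mathbf E[Z-k]_+\le\sqrt{\mathrm{Var}\,Z}\le\sqrt s$. Hence (A) gives
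$$\varepsilon k+(1-\varepsilon)\,\varepsilon rs\,(1-\xi_s)\le C\varepsilon k+o(s).$$
As $k/s\to\alpha/(1-\alpha)$, this reads $(1-\varepsilon)\,r(1-\xi_s)\le\kappa+o(1)$.

Take a limit point of $\xi_s$ as $s\to\infty$, and then a limit point as $\varepsilon\to0$. The result solves (8). Since $r$ was arbitrary, Lemma 3.4 gives (5)–(7). ∎

#### 3.3.2 Matching Algorithm

We now show that these three scenarios are the only obstructions. For $y\in[0,1]$, let
$$\psi_y(x)=\int_0^y[x(v)-1+\kappa]_+\,dv+\int_y^1x(v)\,dv.$$
Let $\mathcal G$ consist of the following $2N+2$ functions on $\mathcal X\times\mathcal H$, where $i=0,\dots,N$:
$$a_i(x,h)=e(x,h)+\psi_{y_i}(x)-Ch_i-\kappa y_i,\qquad b_i(x,h)=e(x,h)+\alpha\int x-c(h_i+\alpha y_i).$$
Each is continuous, convex in $x$, and affine in $h$. Each takes values in $[-2M,2M]$, where $M=\max\{c,C\}$.

> **Algorithm 1** (unknown horizon). *Parameters:* $c,C,\kappa$.
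>
> Play epochs of lengths $T=1,2,4,\dots$. In each epoch, restart the framework with $N=\lceil\sqrt T\rceil$ and set $\nu=M^{-1}\sqrt{\ln(2N+2)/T}$. In round $t$ of the epoch:
>
> 1. Form the distribution $q_t(g)\propto\exp\big(\nu\sum_{s<t}g(x_s,h_s)\big)$ on $\mathcal G$.
> 2. Choose $x_t\in\arg\min_{x\in\mathcal X}\max_{h\in\mathcal H}\sum_gq_t(g)\,g(x,h)$.
> 3. Play $w_t=\sum_i\mu_i(x_t)u_{t,i}$, observe $\ell_t$, and update the iterates $u_{t,i}$.

Step 2 is a linear program with $O(N)$ variables.

*Proof of Theorem 3.3, sufficiency.* Let $\kappa\in(0,1]$ be any value for which item 2 of Lemma 3.4 holds, with the function $\varphi$.

First, we show that for every $h\in\mathcal H$, some $x\in\mathcal X$ makes all functions in $\mathcal G$ nonpositive. Let $r$ be the rate function of $h$ and take $x=\varphi\circ r$. By Lemma 3.2 and (8c),
$$e(x,h)+\alpha\int x=\int\big(r(1-x)+\alpha x\big)\le c\int\min\{r,\alpha\}\le c(h_i+\alpha y_i).$$
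Thus $b_i(x,h)\le0$. Next, (8b) and $r(1-x)+x\le1$ imply $r(1-x)+[x-1+\kappa]_+\le\kappa$. Using this below $y_i$ and (8a) above $y_i$, we obtain
$$e(x,h)+\psi_{y_i}(x)\le\kappa y_i+C\int_{y_i}^1r\le\kappa y_i+Ch_i.$$
Thus $a_i(x,h)\le0$.

By the minimax theorem, the value in Step 2 is at most zero. In particular, $\sum_gq_t(g)g(x_t,h_t)\le0$ in every round. By Lemma 2.2, the potential $\ln\sum_g\exp(\nu\sum_{s\le t}g(x_s,h_s))$ increases by at most $2\nu^2M^2$ per round. It starts at $\ln(2N+2)$. Hence, on every prefix of an epoch and for every $g\in\mathcal G$,
$$\sum_tg(x_t,h_t)\le3M\sqrt{T\ln(2N+2)}.$$

Fix $w\in K$ and $y\in[0,1]$. In each epoch, apply this bound and (2) with $i=\lceil Ny\rceil$. We have $0\le y_i-y\le1/N$ and $|\psi_y-\psi_{y_i}|\le1/N$. Summing over the epochs gives
$$\sum_{t\le n}\big(e(x_t,h_t)+\psi_y(x_t)\big)\le C\sum_{t\le n}[\ell_t(w)-y]_++\kappa ny+R_n,\tag{9}$$
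$$B_n\le c\sum_{t\le n}\big([\ell_t(w)-y]_++\alpha y\big)+R_n,\tag{10}$$
where $R_n=O\big(M(GD+\sqrt{\ln(n+1)})\sqrt n\big)$.

For i.i.d. data, take $(w,y)$ optimal for $\mathcal D$ in (10). Taking expectations and using Lemma 3.1 proves (S) with error $R_n/k$.

For (A), use (1) to bound $\mathrm{top}_k((x_t(v))_t)$ by $k(1-\kappa)+\sum_t[x_t(v)-1+\kappa]_+$ when $v\le y$, and by $\sum_tx_t(v)$ when $v>y$. Then (9) gives
$$A_n\le\big(k(1-\kappa)+\kappa n\big)y+C\sum_{t\le n}[\ell_t(w)-y]_++R_n.$$
For $\kappa=\alpha(C-1)/(1-\alpha)$, the coefficient of $y$ is exactly $Ck$. Minimizing over $w$ and $y$ and using Lemma 3.1 proves (A) with error $R_n/k$. ∎

#### 3.3.3 CVaR versus Expected Loss

In the experiments of [16], minimizing CVaR often cost little in average loss. The same argument gives the exact worst case. Write $L_{\mathcal D}(w)=\mathbf E_{z\sim\mathcal D}\,\ell(w;z)$.

**Corollary 3.5.** *Let $c\ge1$ and $1<C\le1/\alpha$. An estimator $\hat w$ from $n$ i.i.d. samples satisfying*
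$$\mathbf E\,\mathrm{CVaR}_{\mathcal D}(\hat w)\le c\min_K\mathrm{CVaR}_{\mathcal D}+o(1),\qquad\mathbf E\,L_{\mathcal D}(\hat w)\le C\min_KL_{\mathcal D}+o(1)$$
*for all $\mathcal D$ exists for every convex Lipschitz problem if and only if (5) holds. In particular, the best common factor is $(1+\alpha^{-1/2})/2$.*

*Proof.* On $\mathcal D_{r,\varepsilon}$, every limit point of $\mathbf E\hat w$ solves (8a) and (8c), by (4). Condition (8b) always holds for $\kappa=1$, so Lemma 3.4 gives (5).

Conversely, run Algorithm 1 with $\kappa=1$ and average the iterates. Inequality (10) gives (S). Inequalities (3) and (9) with $y=0$ give $\sum_t\ell_t(w_t)\le C\sum_t\ell_t(w)+R_n$. Take expectations and use the convexity of $L_{\mathcal D}$ and $\mathrm{CVaR}_{\mathcal D}$. ∎

### 3.4 Known Horizon

If the horizon is known, the adversary cannot pad a long prefix with zeros until every round counts. The learner can then increase its protection after each block of $\alpha n$ rounds. For $r<1$ and $j\ge0$, define
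$$g_j(r)=(C-1)\big((1-r)^{-j}-1\big).$$
Then $g_0=0$, and for $j\ge1$,
$$r(1-g_j)+g_j-g_{j-1}=Cr.\tag{11}$$
Let $J=\lfloor1/\alpha\rfloor$ and
$$c_\alpha(C)=1+\sup_{\alpha\le r<1}\ (r-\alpha)\sum_{j=1}^J[1-g_j(r)]_+.$$

**Theorem 3.6.** *With a known horizon, every attainable pair satisfies $c\ge c_\alpha(C)$. Conversely, for every $C\ge2$, Algorithm 2 attains $(c_\alpha(C),C)$ with error $O(n^{-1/3}\ln n)$, where the constant depends only on $\alpha$, $C$, and $GD$.*

Since $(1-r)^{-j}\ge e^{rj}$, comparison with an integral gives
$$c_\alpha(C)\le1+\int_0^\infty[C-(C-1)e^u]_+\,du=C\ln\frac C{C-1}\le1+\frac1C\qquad(C\ge2).$$
Taking $r=\sqrt\alpha$ shows that the first inequality is tight as $\alpha\to0$.

Throughout this subsection, $b=\lfloor\alpha n\rfloor$, and block $j$ consists of the rounds $t$ with $\lceil t/b\rceil=j$. We assume that $n$ is large.

#### 3.4.1 Lower Bound

*Proof of Theorem 3.6, necessity.* Fix $r\in[\alpha,1)$ and $\varepsilon$, and run the learner for horizon $n$ on $\mathcal D_{r,\varepsilon}$. Let $\xi_j$ be the average of $\mathbf Ew_t$ over block $j$, for $j\le J$. By (S) and (4),
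$$(r-\alpha)\sum_{j=1}^J(1-\xi_j)\le c-1+o(1).\tag{12}$$

Now replace all losses after block $j$ by $0$. This does not change $\xi_1,\dots,\xi_j$. With $Z=\sum_{t\le jb}z_t$, we claim that
$$\mathrm{top}_k\big((\ell_t(w_t))_t\big)\ge\sum_{t\le jb}z_t(1-w_t)+\varepsilon\sum_{t\in\text{block }j}w_t-\varepsilon Z-[Z-b]_+.$$
If $Z\le b$, take all spikes together with block $j$, and discard non-spike rounds until $b$ rounds remain. At most $Z$ rounds are discarded, each with loss at most $\varepsilon$. If $Z>b$, take any $b$ spikes and use $\sum_{t\in\text{block }j}w_t\le Z$. This proves the claim.

We have $\mathbf EZ=\varepsilon rjb\le b$, so $\mathbf E[Z-b]_+\le\sqrt n$. The decision $w=0$ has $\mathrm{top}_k\le Z$. Applying (A) and dividing by $\varepsilon b$, we get
$$r\sum_{i\le j}(1-\xi_i)+\xi_j\le(C+\varepsilon)rj+o(1).$$
Pass to limit points as $n\to\infty$ and then as $\varepsilon\to0$. The sums $Y_j=\sum_{i\le j}\xi_i$ now satisfy
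$$(1-r)Y_j\le Y_{j-1}+(C-1)rj.$$
Summing (11) shows that $\sum_{i\le j}g_i(r)$ satisfies this recursion with equality. By induction, $Y_j\le\sum_{i\le j}g_i(r)$ for all $j\le J$.

The indices $i\le J$ with $g_i(r)<1$ form an initial segment. Hence
$$\sum_{j\le J}(1-\xi_j)\ge\sum_{j\le J}[1-g_j(r)]_+,$$
and (12) completes the proof. ∎

#### 3.4.2 Matching Algorithm

Define the schedule
$$\varphi_t(r)=\begin{cases}0&(r\le\alpha),\\ \min\{1,g_{\lceil t/b\rceil}(r)\}&(\alpha<r<1),\\ 1&(r=1).\end{cases}$$
It is nondecreasing in both $t$ and $r$. Let $P_s(r)=\sum_{t\le s}r(1-\varphi_t(r))$ be the rent paid up to round $s$. The following lemma is proved in the appendix.

**Lemma 3.7.** *Let $C\ge2$. For all $r\in[0,1]$ and $s\le n$:*

1. *$P_s(r)\le\min\{sr,k\}$;*
2. *$P_s(r)+\mathrm{top}_b((\varphi_t(r))_{t\le s})\le C\min\{sr,k\}$;*
3. *$P_n(r)+\alpha\sum_{t\le n}\varphi_t(r)\le c_\alpha(C)\,n\min\{r,\alpha\}$.*

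> **Algorithm 2** (known horizon). *Parameters:* $C,n$.
>
> Run the framework with $N=\lceil\sqrt n\rceil$. Set $m=\lceil n^{2/3}\rceil$, $\Delta=n^{2/3}\ln n$, and $\nu=n^{-1/2}$.
>
> 1. For $t\le m$, choose $x_t=0$. Let $\hat h=H_m/m$, and let $r$ be its rate function.
> 2. For $t>m$, choose $x_t=\varphi_t\circ r$. Continue up to and including the first round $s$ with $\|H_s-s\hat h\|_\infty>\Delta$. If there is no such round, put $s=n$.
> 3. For $t>s$, choose $x_t$ with $\mu_i(x_t)\propto\exp\big(-\nu(ky_i+H_{t-1,i})\big)$.

*Proof of Theorem 3.6, sufficiency.* For $m\le t\le s$, we have $\|H_t-t\hat h\|_\infty\le\Delta+1$. In Step 2, $x_t$ is constant on each of $O(1/\alpha)$ blocks. Since $e$ is linear in $h$, Lemma 3.2(3) gives
$$\sum_{t\le s}e(x_t,h_t)\le\int P_s(r(v))\,dv+O(\Delta).\tag{13}$$

*I.i.d. data.* Let $h_i^*=\min_w\mathbf E[\ell(w;z)-y_i]_+$. The conditional mean of $h_{t,i}$ is at least $h^*_i$. In the other direction, (2) compares $H_{t,i}$ with a sum of i.i.d. variables of mean $h_i^*$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/n$,
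$$\|H_t-th^*\|_\infty=O(\sqrt{t\ln n})\qquad\text{for all }t\le n.$$
On this event, $\|\hat h-h^*\|_\infty=O(\sqrt{\ln n/m})$, and so $\|H_t-t\hat h\|_\infty=O(n^{2/3}\sqrt{\ln n})\le\Delta$ for all $t$. Hence $s=n$. By (13), Lemma 3.7(3), and Lemma 3.2(2),
$$B_n\le c_\alpha(C)\,n\min_i(\alpha y_i+\hat h_i)+O(\Delta)\le c_\alpha(C)\,k\min_K\mathrm{CVaR}_{\mathcal D}+O(\Delta).$$
Off this event, $B_n\le2n$. Lemma 3.1 now proves (S).

*Arbitrary data.* Let $V_t=\min_i(ky_i+H_{t,i})$, which is nondecreasing in $t$. Apply Lemma 2.2 to the potential $\ln\sum_i\exp(-\nu(ky_i+H_{t,i}))$. This gives
$$\sum_{t>s}e(x_t,h_t)\le V_n-V_s+\frac{\ln(N+1)}\nu+\frac{\nu n}8=V_n-V_s+O(\Delta).\tag{14}$$
Put $Q(v)=\min\{s\,r(v),k\}$. By Lemma 3.2(1), every $i$ satisfies
$$ky_i+H_{s,i}\ge ky_i+\int_{y_i}^1Q-O(\Delta).\tag{15}$$
In particular, $V_s\ge\int Q-O(\Delta)$.

Let $j$ be the largest index with $ky_j+H_{s,j}\le V_n+\Delta$. For $i>j$ and $t>s$, we have $ky_i+H_{t-1,i}>V_{t-1}+\Delta$, so $\mu_i(x_t)\le e^{-\nu\Delta}$. Therefore, for $v>y_j$,
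$$\sum_{t>s}x_t(v)\le nNe^{-\nu\Delta}\le1,\qquad\text{and so}\qquad\mathrm{top}_k\big((x_t(v))_{t\le n}\big)\le\mathrm{top}_b\big((\varphi_t(r(v)))_{t\le s}\big)+2.$$
For $v\le y_j$, we bound $\mathrm{top}_k$ by $k$.

Combine these bounds with (13) and (14). Use Lemma 3.7(1) below $y_j$ and Lemma 3.7(2) above it. We obtain
$$\begin{aligned}A_n&\le V_n-\int Q+\int_0^{y_j}(Q+k)+C\int_{y_j}^1Q+O(\Delta)\\&=V_n+ky_j+(C-1)\int_{y_j}^1Q+O(\Delta)\\&\le CV_n+O(\Delta).\end{aligned}$$
The last step uses $C-1\ge1$, inequality (15), and the choice of $j$.

Finally, (1) and (2) give $V_n\le\min_w\mathrm{top}_k((\ell_t(w))_t)+O(\sqrt n)$. Lemma 3.1 proves (A). ∎

**Corollary 3.8.** *Algorithm 1 of Soma and Yoshida [16] attains $(1,1/\alpha)$. No learner attains $(1,C)$ with $C<1/\alpha$, even with a known horizon.*

*Proof.* Their algorithm is online gradient descent on $f_t(w,\tau)=\tau+[\ell_t(w)-\tau]_+/\alpha$ over $K\times[0,1]$, and it has regret $O(\sqrt n)$. Taking expectations gives (S) with $c=1$. Since $f_t(w,\tau)\ge\ell_t(w)$,
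$$\mathrm{top}_k\big((\ell_t(w_t))_t\big)\le\sum_tf_t(w_t,\tau_t)\le n\min_w\mathrm{CVaR}\big((\ell_t(w))_t\big)+O(\sqrt n).$$
This is (A) with $C=1/\alpha$.

If $C<1/\alpha$, choose $r\in(\alpha,1/C)$. Then $1-g_1(r)=(1-Cr)/(1-r)>0$, so $c_\alpha(C)>1$. ∎

## 4 Nonconvex Loss

Convexity was used only to obtain (2) and Lemma 3.1. Randomization can replace it in both places. The resulting algorithms take time exponential in $d$.

**Theorem 4.1.** *The conditions for attainability in Theorems 3.3 and 3.6 remain valid for $G$-Lipschitz losses that need not be convex. Here the errors may depend on $d$, and the sequence in (A) is fixed before the learner's random choices.*

*Proof.* The lower bounds already allow randomized learners.

For the upper bounds, consider a run of the framework of length $T$. Take a $1/T$-net $W\subseteq K$ with $\ln|W|\le d\ln(1+2DT)$. Replace the $i$-th gradient descent by exponential weights on $W$, whose regret after $s$ rounds is $O(\sqrt{s\ln|W|})$ for all $s$ [4, Theorem 2.3]. Let $p_{t,i}$ be its distribution, and set $h_{t,i}=\mathbf E_{u\sim p_{t,i}}[\ell_t(u)-y_i]_+$. Then (2) holds with error $O(\sqrt{s\ln|W|}+G)$, which suffices in both proofs. The sequences $x_t$ and $h_t$ are deterministic functions of the data.

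Draw $U$ uniformly from $(0,1)$ once, before the first round. In round $t$, let $\tau_t$ be the length of $\{v:x_t(v)>U\}$. It equals $y_i$ with probability $\mu_i(x_t)$, and in that case we draw $w_t\sim p_{t,i}$. Given the data,
$$\mathbf E\tau_t=\int x_t,\qquad\mathbf E[\ell_t(w_t)-\tau_t]_+=e(x_t,h_t).$$
On i.i.d. data, $(w_t,\tau_t)$ is independent of $z_t$, so the second claim of Lemma 3.1 holds.

For almost every $v$, we have $\tau_t>v$ if and only if $x_t(v)>U$. Using the last expression in (1) twice,
$$\mathbf E\,\mathrm{top}_k\big((\tau_t)_t\big)=\iint\min\big\{k,\#\{t:x_t(v)>u\}\big\}\,du\,dv=\int\mathrm{top}_k\big((x_t(v))_t\big)\,dv.$$
Since $\ell_t(w_t)\le\tau_t+[\ell_t(w_t)-\tau_t]_+$, the first claim of Lemma 3.1 holds in expectation. The remaining arguments are unchanged. ∎

## 5 Conclusions

The algorithm of Soma and Yoshida lies at one end of an exact trade-off: every learner that converges to the optimal CVaR on i.i.d. data loses a factor $1/\alpha$ on some sequences. We determined the entire trade-off for an unknown horizon, and its part with $C\ge2$ for a known horizon. For a known horizon and $C<2$, we proved the lower bound $c\ge c_\alpha(C)$ but do not claim that it is tight. We also leave open whether the error in Theorem 3.6 can be reduced to $O(1/\sqrt n)$.

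## A Omitted Proofs

### A.1 Proof of Lemma 3.2

For $a\in[0,1]$, let $F(a)=\min_i(ay_i+h_i)$, and let $i(a)$ be the largest minimizer. The function $i(\cdot)$ is nonincreasing and left-continuous, with $i(0)=N$. For $l=1,\dots,N$, put
$$r_l=\max\{a\in[0,1]:i(a)\ge l\},$$
and let $r$ equal $r_l$ on $(y_{l-1},y_l]$. Then $r\in\mathcal X$ and $i(a)=\#\{l:r_l\ge a\}$.

We have $F(0)=0$, and $F'(a)=y_{i(a)}$ except at finitely many points. Hence
$$F(a)=\int\min\{a,r\}.$$
Taking $a=\alpha$ gives item 2. For $i<N$ and $a=r_{i+1}$, we get $ay_i+h_i\ge F(a)=ay_i+\int_{y_i}^1r$. This is item 1, whose case $i=N$ is trivial. The formula for $F$ also shows that item 1 is an equality whenever $i=i(a)$ for some $a$.

Let $x=\varphi\circ r$ and suppose that $\mu_i(x)>0$.

- If $i=N$, then $i=i(0)$.
- If $0<i<N$, then $r_i>r_{i+1}$, so $i=i(r_i)$.
- If $i=0$, then $\varphi(r_1)<1$, so $r_1<1$ and $i=i(1)$.

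Thus item 1 is an equality on the support of $\mu(x)$, and
$$e(x,h)=\sum_i\mu_i(x)\int_{y_i}^1r=\int r(v)\sum_{i:\,y_i<v}\mu_i(x)\,dv=\int r\,(1-x).\qquad∎$$

### A.2 Proof of Lemma 3.4

For $r\in(0,1)$, conditions (8a) and (8b) say that $\xi^-(r)\le\xi\le\xi^+(r)$, where
$$\xi^-(r)=\Big[1-\frac\kappa r\Big]_+,\qquad\xi^+(r)=\min\Big\{1,\frac{(C-1)r}{1-r}\Big\}.$$
For $0\le a\le1/C$, we have
$$\max_{a\le r<1}(r-a)\big(1-\xi^+(r)\big)=\Big(\sqrt{(1-a)C}-\sqrt{C-1}\Big)^2.\tag{16}$$
Indeed, the product vanishes for $r\ge1/C$. For $r\le1/C$ and $v=1-r$, it equals
$$(1-a)C+(C-1)-Cv-\frac{(1-a)(C-1)}v.$$
This is largest at $v=\sqrt{(1-a)(1-1/C)}$, which lies in $[1-1/C,\,1-a]$.

By (16) with $a=0$, we have $\xi^-\le\xi^+$ everywhere if and only if $\kappa\ge(\sqrt C-\sqrt{C-1})^2$. Assume this and consider (8c).

*Case 1: $r\ge\alpha$.* Here (8c) reads $(r-\alpha)(1-\xi)\le\alpha(c-1)$, so $\xi^+(r)$ is the best choice. By (16), it works for all such $r$ if and only if
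$$\sqrt{c-1}\ge\sqrt{(1/\alpha-1)C}-\sqrt{(C-1)/\alpha}.$$
Write $c=\cosh^2p$, $C=\cosh^2q$, and $1/\alpha=\cosh^2\theta$ with $p,q,\theta\ge0$. The inequality becomes $\sinh p\ge\sinh(\theta-q)$, that is, $p+q\ge\theta$. This is equivalent to $\cosh(p+q)\ge\cosh\theta$, which is (5).

*Case 2: $r<\alpha$.* Here (8c) reads $\xi(\alpha/r-1)\le c-1$, so $\xi^-(r)$ is the best choice. If $\kappa\ge\alpha$, then $\xi^-(r)=0$ and the condition holds. Otherwise,
$$\max_{\kappa\le r\le\alpha}\Big(1-\frac\kappa r\Big)\Big(\frac\alpha r-1\Big)=\frac{(\alpha-\kappa)^2}{4\alpha\kappa},$$
and the condition is $c\ge(\alpha+\kappa)^2/(4\alpha\kappa)$.

Thus items 1 and 3 are equivalent. When they hold, let $\varphi=\xi^-$ on $(0,\alpha)$ and $\varphi=\xi^+$ on $[\alpha,1)$, with $\varphi(0)=0$ and $\varphi(1)=1$. This function solves (8). It is nondecreasing because $\xi^-\le\xi^+$ and both are nondecreasing. Hence item 2 holds, and item 2 clearly implies item 1.

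For $\kappa=\alpha(C-1)/(1-\alpha)$, the second condition in item 3 is $\sqrt{C/(C-1)}\le1+\sqrt{\alpha/(1-\alpha)}$, which rearranges to (6). The third becomes (7) by substitution. For $\kappa=1$, both hold automatically. ∎

### A.3 Proof of Lemma 3.7

For $r\le\alpha$, we have $\varphi_t(r)=0$ and $P_s(r)=sr\le k$. For $r=1$, we have $\varphi_t(r)=1$ and $P_s(r)=0$. All claims are immediate in these cases, so let $\alpha<r<1$.

Since $C\ge2$, we have $g_j(r)\ge rj$. Thus $g_j(r)<1$ implies $j<1/r$, and in particular $j\le J$. It follows that $P_s(r)\le rb\cdot(1/r)\le k$. The bound $P_s(r)\le sr$ is trivial. This proves item 1.

Because $\varphi_t(r)$ is nondecreasing in $t$, the term $\mathrm{top}_b$ in item 2 is the sum of the last $\min\{b,s\}$ entries. Put $X_j=\min\{1,g_j(r)\}$. A round in block $j$ increases the left side of item 2 by
$$r+(1-r)X_j-X_{j-1}.$$
If $X_{j-1}=1$, this is zero. Otherwise $X_{j-1}=g_{j-1}(r)$ and $X_j\le g_j(r)$, so it is at most $Cr$ by (11). Hence the left side is at most $Csr$. By item 1, it is also at most $2k\le Ck$. This proves item 2.

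Finally, the left side of item 3 equals
$$\alpha n+(r-\alpha)\sum_{t\le n}\big(1-\varphi_t(r)\big)\le\alpha n+(r-\alpha)\,b\sum_{j\le J}[1-g_j(r)]_+\le c_\alpha(C)\,\alpha n.\qquad∎$$
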